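# A Short Analysis of Complete-Linkage Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete-linkage method builds a hierarchical clustering of a finite set $P\subseteq\mathbb R^d$ by repeatedly merging the two clusters whose union has the smallest diameter, radius, or discrete radius. Großwendt and Röglin proved that, for every norm and constant $d$, each of its $k$-clusterings is an $O(1)$-approximation. Their proof takes a bound of Ackermann et al. for the moment when $2k$ clusters are left and then follows the last $k$ merges in a hypergraph.

We give a short, self-contained proof in which the last $k$ merges need no analysis. The bound with twice the number of clusters holds inside every subset of $P$, and one maximal matching of the optimal clusters cancels the factor two. We recover the known dependence on $d$ for all three objectives, with smaller constants.

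## 1 Introduction

Clustering asks for a division of a data set into groups of objects that are close to each other. Often the right number of groups is unknown, and one computes a *hierarchical clustering*: a nested family of partitions, one for every possible number of clusters. *Agglomerative methods* produce such a family from the bottom up, beginning with singletons and joining two clusters at a time.

One of the most widely used agglomerative methods is *complete linkage*, which always creates the smallest cluster it can. Since no merge is ever undone, early choices may be bad for later levels of the hierarchy. In normed spaces of fixed dimension, this costs only a constant factor [6]. The purpose of this paper is to give a simple proof of that theorem.

### 1.1 Problem Definitions and Algorithms

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and write $B(z,r)$ for the closed ball with center $z$ and radius $r$. The *diameter*, *radius*, and *discrete radius* of a finite non-empty set $C$ are

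$$\mathrm{diam}(C)=\max_{p,p'\in C}\|p-p'\|,\qquad \mathrm{rad}(C)=\min_{z\in\mathbb R^d}\max_{p\in C}\|p-z\|,\qquad \mathrm{drad}(C)=\min_{z\in C}\max_{p\in C}\|p-z\|.$$

Throughout, $X$ denotes one of these three functions. In each case,

$$\mathrm{rad}(C)\le X(C)\le \mathrm{diam}(C)\le 2X(C).\tag{1}$$

A *$k$-clustering* $\mathcal C$ of a finite set $P\subseteq\mathbb R^d$ is a partition of $P$ with $k$ non-empty parts, and its cost is $X(\mathcal C)=\max_{C\in\mathcal C}X(C)$. Minimizing this cost is the *diameter $k$-clustering problem* for $X=\mathrm{diam}$, the *$k$-center problem* for $X=\mathrm{rad}$, and the *discrete $k$-center problem* for $X=\mathrm{drad}$. We write $\mathcal O_k$ for an optimal $k$-clustering.

The complete-linkage method $\mathbf{CL}^X$, or **CL** for short, begins with the partition $\mathcal C_{|P|}$ into singletons. It obtains $\mathcal C_i$ from $\mathcal C_{i+1}$ by merging two distinct clusters $A,B$ for which $X(A\cup B)$ is smallest. Ties may be broken arbitrarily.

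### 1.2 Related Work

Dasgupta and Long [4] showed that every finite metric space has a hierarchical clustering that is an $8$-approximation on all levels, whereas **CL** can be off by a factor of $\Omega(\log k)$. Arutyunova et al. [2] raised this lower bound for general metrics to $\Omega(k)$. They also proved upper bounds of $O(k)$ for the radius and $O(k^{1.59})$ for the diameter. Dasgupta and Laber [3] improved the latter to $O(k^{1.30})$.

For norms on $\mathbb R^d$ with constant $d$, Ackermann, Blömer, Kuntze, and Sohler [1] proved an upper bound of $O(\log k)$. Their analysis has two phases. For the first, they show that $X(\mathcal C_{2k})$ exceeds $X(\mathcal O_k)$ by at most a factor of

$$20d,\qquad 24d\,e^{24d},\qquad 2^{3(42d)^d}(28d+6)$$

for drad, rad, and diam, respectively. The logarithm comes from the second phase, which leads from $2k$ to $k$ clusters.

Großwendt and Röglin [6] (see also [5]) removed the logarithm by a new analysis of the second phase. They record the intersections of computed and optimal clusters in a hypergraph, complete it to a weighted graph, and select a sparse subgraph by means of a spanning tree. They then track the leaves of its tree components, and the neighbors of these leaves, through several rounds of contractions. Together with the first phase of [1], applied to each connected component, this gives the approximation factors $O(d)$, $e^{O(d)}$, and $2^{O(d)^d}$. We know of no other approach to this theorem.

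### 1.3 Our Results

We prove that $X(\mathcal C_k)\le\alpha\cdot X(\mathcal O_k)$ for every norm and all $d$ and $k$, with the following values of $\alpha$.

| $X$ | $\alpha$ obtained from [6] and [1] | $\alpha$ in Theorem 6 |
|---|---|---|
| drad | $500d+12$ | $120d$ |
| rad | $312d\,e^{24d}+6$ | $10\,e^{12d}$ |
| diam | $9(28d+6)\,2^{3(42d)^d}+8$ | $30\cdot 2^{4(24d)^d}$ |

The idea is to halve the number of optimal clusters instead of the number of computed ones. An optimal cluster that is far from all others is found exactly by **CL**, so it accounts for at most one cluster from then on. The remaining optimal clusters can be covered by half as many balls of a somewhat larger radius. Inside these balls, a guarantee of two clusters per ball is good enough. This matching argument replaces the entire second phase, and the factor it loses does not depend on $d$.

The guarantee of two clusters per ball is a local form of the first phase of [1], and we prove it in full. Its ingredients are due to Ackermann et al.: counting the clusters that survive a period unmerged, comparing volumes, and classifying clusters by a discretization of their shape. We shorten their argument by prescribing the costs and bounding the number of clusters, rather than the reverse. One geometric series then serves all three objectives. The clusterings $\mathcal A_t$ below are taken from [6], where a matching also occurs, though among the computed clusters. Our graph on the optimal clusters is a dual view of the hypergraph in [6], and such a graph is also used in [2].

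Section 2 proves the local bound and Section 3.1 derives the theorem. No result from the literature is used. As a supplement, Section 3.2 gives a short direct proof of the intermediate theorem of [6] about the second phase, which our main proof bypasses. We do not revisit the special constants for $d=1$ in [1, 6].

## 2 Surviving Clusters

For $t\ge0$, let $\mathcal A_t$ be the clustering that **CL** holds just before it first creates a cluster $C$ with $X(C)>t$. If this never happens, let $\mathcal A_t=\{P\}$. For $s\le t$, the clustering $\mathcal A_s$ refines $\mathcal A_t$. All clusters created up to $\mathcal A_t$ have cost at most $t$, and the cheapest merge available in $\mathcal A_t$ costs more than $t$. This gives the following.

**Observation 1.** *Every $A\in\mathcal A_t$ satisfies $X(A)\le t$, and distinct $A,B\in\mathcal A_t$ satisfy $X(A\cup B)>t$. If $|\mathcal A_t|\le k\le |P|$, then $X(\mathcal C_k)\le t$.*

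### 2.1 Definition and Basic Properties

Fix a set $Q\subseteq P$. The algorithm still runs on all of $P$, but we count only clusters that lie entirely in $Q$.

**Definition 2.** *Let $N(t)$ be the number of clusters of $\mathcal A_t$ that are subsets of $Q$. Given thresholds $t_0\ge t_1\ge t_2\ge\dots\ge0$, the $i$-th set of* survivors *is*
$$\mathcal S_i=\{A\in\mathcal A_{t_{i+1}}\cap\mathcal A_{t_i}: A\subseteq Q\}.$$

Note that increasing $i$ means going back in the run of **CL**.

**Lemma 3.** *If $|\mathcal S_i|\le m\,(3/2)^i$ for all $i\ge0$, then $N(t_0)\le 2m$.*

*Proof.* A cluster counted by $N(t_i)$ either belongs to $\mathcal S_i$ or is the union of at least two clusters counted by $N(t_{i+1})$. Hence $2N(t_i)\le N(t_{i+1})+|\mathcal S_i|$. Applying this $n$ times gives

$$N(t_0)\le \frac{N(t_n)}{2^{n}}+\sum_{i=0}^{n-1}\frac{|\mathcal S_i|}{2^{i+1}}\le\frac{|P|}{2^n}+\frac m2\sum_{i\ge0}\Big(\frac34\Big)^i=\frac{|P|}{2^n}+2m.$$

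Now let $n\to\infty$. ∎

The dimension enters only through the standard packing bound (cf. [1, Lemma 5]).

**Lemma 4.** *Let $R>0$ and $0<\varepsilon\le4$. If a set $Z$ is covered by $m$ balls of radius $R$ and its points have pairwise distances greater than $\varepsilon R$, then $|Z|\le m(4/\varepsilon)^d$.*

*Proof.* It suffices to treat $m=1$. If $\varepsilon\ge2$, then $|Z|\le1$. Otherwise, the balls of radius $\varepsilon R/2$ around the points of $Z$ are disjoint and lie in a ball of radius $2R$. Comparing volumes proves the claim. ∎

### 2.2 Clusters inside a Union of Balls

Put $D=(24d)^d$ and

$$\kappa_{\mathrm{drad}}=12d,\qquad\kappa_{\mathrm{rad}}=e^{12d}-1,\qquad\kappa_{\mathrm{diam}}=3\cdot2^{4D}-2.$$

**Lemma 5.** *If $Q\subseteq P$ is covered by $m\ge0$ balls of radius $r>0$, then at most $2m$ clusters of $\mathcal A_{\kappa_X r}$ are subsets of $Q$.*

*Proof.* Scale so that $r=1$. For each objective we choose thresholds with $t_0=\kappa_X$ that satisfy the hypothesis of Lemma 3. Let $q=1-\frac1{3d}$. Bernoulli's inequality gives $q^{-d}\le 3/2$.

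*Radius and discrete radius.* For every $A\in\mathcal S_i$, choose a center $z_A$ that attains $X(A)\le t_{i+1}$. If $A,B\in\mathcal S_i$ are distinct, then $z_A$ is an admissible center for $A\cup B$, so

$$t_i<X(A\cup B)\le t_{i+1}+\|z_A-z_B\|.$$

Thus the centers have pairwise distances greater than $t_i-t_{i+1}$.

- For drad, let $t_i=12d\,q^i$. The centers lie in $Q$, hence in $m$ balls of radius $R=1$, and $t_i-t_{i+1}=4q^iR$.
- For rad, let $t_i=\exp(12d\,q^i)-1$. The centers lie within distance $t_{i+1}$ of $Q$, hence in $m$ balls of radius $R=1+t_{i+1}$, and $t_i-t_{i+1}=(\exp(4q^i)-1)R\ge4q^iR$.

In both cases, Lemma 4 with $\varepsilon=4q^i$ yields $|\mathcal S_i|\le m\,q^{-id}\le m(3/2)^i$.

*Diameter.* Let $j=4D$. Put $t_i=3\cdot2^{j-i}-2$ for $i<j$ and $t_i=q^{i-j}$ for $i\ge j$.

For $i<j$ we have $t_i=2t_{i+1}+2$. No two clusters of $\mathcal S_i$ meet the same unit ball, since their union would have diameter at most $t_i$. Hence $|\mathcal S_i|\le m$.

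For $i\ge j$, write $t=t_i\le1$ and $\eta=t/(6d)$, so that $t_{i+1}+2\eta=t$. Let $Z$ be a maximal subset of $Q$ with pairwise distances greater than $\eta$. By maximality, there is a map $\pi\colon Q\to Z$ that moves each point by at most $\eta$.

Distinct clusters $A,B\in\mathcal S_i$ have distinct images under $\pi$. Otherwise every point of $B$ would be within $2\eta$ of a point of $A$, and so $\mathrm{diam}(A\cup B)\le t_{i+1}+2\eta=t$, contrary to Observation 1.

It remains to count the images. Each has diameter at most $t_{i+1}+2\eta=t$, so it is a subset of $Z\cap B(z,t)$ for some $z\in Z$. Lemma 4 gives $|Z|\le m(4/\eta)^d=mDt^{-d}$ and $|Z\cap B(z,t)|\le(4t/\eta)^d=D$. Since $D2^D\le4^D\le(3/2)^j$ and $t^{-d}\le(3/2)^{i-j}$, we obtain

$$|\mathcal S_i|\le mDt^{-d}\cdot 2^D\le m(3/2)^i.\qquad∎$$

## 3 Approximation Factor of CL

### 3.1 Matching the Optimal Clusters

We now choose $Q$ so that the factor two in Lemma 5 cancels.

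**Theorem 6.** *For every norm on $\mathbb R^d$, every finite $P\subseteq\mathbb R^d$, and every $k\in\{1,\dots,|P|\}$, the $k$-clustering computed by $\mathbf{CL}^X$ satisfies*
$$X(\mathcal C_k)\le10\,\kappa_X\cdot X(\mathcal O_k).$$
*In particular, the approximation factor is $O(d)$ for the discrete $k$-center problem, $e^{O(d)}$ for the $k$-center problem, and $2^{O(d)^d}$ for the diameter $k$-clustering problem.*

*Proof.* Let $\delta=2X(\mathcal O_k)$. We may assume $\delta>0$, as otherwise $k=|P|$. By (1), the clusters of $\mathcal O_k$ have diameter at most $\delta$, and those of $\mathcal A_\delta$ have radius at most $\delta$.

Form a graph with vertex set $\mathcal O_k$ by joining two distinct optimal clusters whenever some cluster of $\mathcal A_\delta$ meets both. Let $\ell$ be the number of isolated vertices, and let $Q$ be the union of the non-isolated ones. Take a maximal matching and let $m$ be its number of edges. Then $\ell+2m\le k$.

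*Every isolated vertex $O$ belongs to $\mathcal A_\delta$.* Indeed, $O$ is a union of clusters of $\mathcal A_\delta$. If it contained two of them, $A$ and $B$, then $X(A\cup B)\le\mathrm{diam}(O)\le\delta$, contrary to Observation 1.

*The set $Q$ is covered by $m$ balls of radius $5\delta$.* For each matching edge $\{O,O'\}$, choose a ball $B(z,\delta)$ containing a cluster of $\mathcal A_\delta$ that meets both $O$ and $O'$. Then $O\cup O'\subseteq B(z,2\delta)$. Adjacent optimal clusters contain points at distance at most $2\delta$, so every neighbor of $O$ or $O'$ lies in $B(z,2\delta+2\delta+\delta)$. As the matching is maximal, every non-isolated vertex is matched or has a matched neighbor.

Now let $t=5\delta\kappa_X\ge\delta$. By Lemma 5, at most $2m$ clusters of $\mathcal A_t$ are subsets of $Q$. Every other cluster of $\mathcal A_t$ meets an isolated vertex, and it contains that vertex entirely because $\mathcal A_\delta$ refines $\mathcal A_t$. So there are at most $\ell$ other clusters, and

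$$|\mathcal A_t|\le2m+\ell\le k.$$

Observation 1 gives $X(\mathcal C_k)\le t=10\kappa_X X(\mathcal O_k)$. ∎

This completes the proof of the main result.

### 3.2 Supplement: Connected Instances with at most $2k$ Clusters

Großwendt and Röglin reach the main result through a statement about the second phase alone [6, Theorem 17], with the bounds $9x+8$ for diam, $13x+6$ for rad, and $25x+12$ for drad. We did not need it, but it too follows from a short count. Scale so that $X(\mathcal O_k)=1$, and fix $x\ge0$. Call the clusters of $\mathcal A_x$ *atoms*, and call two distinct atoms *adjacent* if they meet a common optimal cluster.

**Proposition 7.** *If there are at most $2k$ atoms and their adjacency graph is connected, then $X(\mathcal C_k)\le T$, where $T=5x+4$ for* diam, *$T=7x+6$ for* rad, *and $T=13x+12$ for* drad.

*Proof.* We may assume that there are at least two atoms. Let $h=x+1$ for diam and $h=2x+2$ otherwise, and let $y=x+2h\le T$. If a set $B\subseteq P$ contains an atom adjacent to an atom $a$, then every point of $a$ is within $h$ of $B$, and $X(B\cup a)\le X(B)+h$.

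Let $U$ be the set of atoms that are still clusters of $\mathcal A_T$. For $a\in U$, choose an adjacent atom, and for $i=0,1,2$ let $B_i$ be the cluster of $\mathcal A_{x+ih}$ that contains it. Since $X(B_i\cup a)\le x+(i+1)h$ and $a$ remains unmerged, Observation 1 forces $B_0\subsetneq B_1\subsetneq B_2$. Hence $F(a):=B_2\in\mathcal A_y$ contains at least three atoms.

The map $F$ is injective. Indeed, suppose $F(a)=F(b)$ for distinct $a,b\in U$. By the triangle inequality, $X(a\cup b)$ is at most $h+y+h$ for diam, at most $y+h$ for rad (use the center of $F(a)$), and at most $(x+2)+2y+h$ for drad (use the center of $a$). Each bound equals $T$, contrary to Observation 1.

A cluster of $\mathcal A_T\setminus U$ that contains $s$ of the disjoint sets $F(a)$ has at least $\max\{2,3s\}\ge2+s$ atoms. Every $F(a)$ lies in such a cluster. Counting the atoms in all clusters of $\mathcal A_T$ gives

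$$2k\ge|\mathcal A_x|\ge|U|+2|\mathcal A_T\setminus U|+|U|=2|\mathcal A_T|,$$

and Observation 1 finishes the proof. ∎

## 4 Conclusions

The constant approximation factor of complete linkage in fixed dimension follows from a packing bound, a geometric series, and a maximal matching.

The norm was used only in Lemma 4. That lemma also holds in a finite metric space in which every ball can be covered by $2^d$ balls of half the radius, for an integer $d\ge1$. To see this, halve the radius $\lfloor\log_2(4/\varepsilon)\rfloor$ times, after which each ball contains at most one point of $Z$. Theorem 6 therefore holds with the same constants in finite metric spaces of doubling dimension at most $d$, with centers taken from the space.

The right dependence on $d$, asked for in [6], is not settled here. Any improvement of $\kappa_X$ in Lemma 5 would carry over directly to the approximation factor.
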